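\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ta}{\tilde a}
\newcommand{\tb}{\tilde b}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SIM}{\textsc{SelfInfMax}}
\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1.}}

\begin{document}
\title{\bf The Stronger Product Needs No Submodularity:\\
A Sharp Threshold for Competitive Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two products compete in a social network and users may decline what they are offered, influence spread is in general not submodular. In the Comparative Independent Cascade (Com-IC) model of Lu, Chen and Lakshmanan, submodularity fails for all competitive parameters outside a set of measure zero. We show that approximability in this regime has a sharp threshold.

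Suppose a product is more likely to be adopted than its rival both as a user's first offer and as her second offer. Then, on every network, its spread is within an explicit constant factor of a coverage function, and both the greedy algorithm and reverse-reachable sampling give constant-factor approximations. If either comparison is strictly reversed, then for every such fixed choice of non-submodular parameters the problem is NP-hard to approximate within a polynomial factor. The positive result also holds with user-specific adoption probabilities and product-specific edge probabilities. On the threshold surface itself we prove that the spread is subadditive, and leave constant-factor approximability open.
\end{abstract}

\section{Introduction}\label{sec:intro}

Influence maximization asks for $k$ seed users whose adoption of a product leads to the largest expected cascade. Its algorithmic theory rests on submodularity~\cite{kempe}. This property survives the presence of a rival if every user adopts whichever product reaches her first~\cite{bharathi,carnes}. Real users, however, turn offers down, and sometimes buy both products.

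The Com-IC model of Lu, Chen and Lakshmanan~\cite{lu} describes such users by four adoption probabilities. Its authors found parameters for which submodularity holds, and proposed a data-dependent ``sandwich'' bound for cases where it does not. Chen and Zhang~\cite{cz} then showed that the submodular parameters have measure zero. This leaves open the question that motivates the study of submodularity: \emph{for which pairs of competing products can one find provably good seeds on every network?}

The difficulty is that seeds cooperate. One seed of product $\A$ can intercept the rival $\B$ and so clear the way for another. If many interceptions are needed at once, then no seed is useful alone, and a greedy algorithm has nothing to guide it.

There is a limit to such cooperation. An intercepting seed stands where $\B$ would have stood, and stands there earlier. If $\A$ travels better than $\B$, then this seed has a good chance of reaching by itself the places where $\B$ would have done harm. This reasoning is false in individual realizations of the randomness, so the usual world-by-world proofs cannot use it. We show that it is correct in expectation, with only a constant loss however deep the cascade is.

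For example, let each user buy at most one product, accepting an offer of $\A$ with probability $a$ and an offer of $\B$ with probability $b$, where $0<a,b<1$. The spread is not submodular in general. If $a>b$, we prove that the greedy algorithm achieves the ratio
\[
\frac{a-b}{a(1-b)}\,(1-1/e-\epsilon)
\]
on every network. This is about $0.56$ for $a=0.9$ and $b=0.5$. If $a<b$, by however little, there is a $\delta>0$ such that the ratio $n^{-\delta}$ is NP-hard to achieve.

Our contributions are the following.
\begin{itemize}
\item We classify the approximability of competitive influence maximization in Com-IC for all parameters off one explicit surface. The hard side of the surface includes products that are more popular than their rival but more easily displaced by it (\S\ref{sec:problem}).
\item We prove a \emph{coverage inequality} that bounds what a seed set achieves jointly by what its members achieve separately. Its constant is optimal for user-specific parameters. It also yields a complete characterization of subadditivity under competition (\S\ref{sec:prop}).
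\item We deduce that two standard algorithms, without modification, have constant worst-case guarantees on a full-dimensional region of non-submodular parameters (\S\ref{sec:alg}).
\end{itemize}
Two auxiliary proofs are given in the appendix.

\section{Background \& Related Work}\label{sec:related}

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint to within $1-1/e$~\cite{nwf}. Kempe et al.~\cite{kempe} applied this to influence spread. Reverse-reachable sets (RR-sets) make the approach scalable~\cite{borgs,tang}, also in submodular competitive models~\cite{linlui}. Lu et al.~\cite{lu} defined RR-sets for general diffusion models and showed that they represent the spread exactly when every possible world is monotone and submodular. We use their definition in a regime where that hypothesis fails.

The closest earlier work is by Chen and Zhang~\cite{cz}. Besides characterizing submodularity in Com-IC, they introduced a One-Shot model in which a user who declines one product ignores all later offers. They proved that in this model only the strongest product spreads submodularly. In Com-IC a user who declines $\A$ can still transmit $\B$, and even the stronger product loses submodularity. We know of no previous constant-factor guarantee, or superconstant hardness, for fixed non-submodular competitive parameters of Com-IC.

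Strong inapproximability is known for competitive threshold models~\cite{borodin} and for multi-cascade models whose node rules are part of the input~\cite{twd,twdong}. For one product, Li et al.~\cite{li} and Schoenebeck and Tao~\cite{st} showed that small violations of submodularity can cause polynomial inapproximability. Our reduction follows their plan of building and replicating probabilistic AND gates. It amplifies probabilities by series-parallel networks, as Moore and Shannon did~\cite{ms}.

Our positive result combines a coupling of many cascades with a hybrid argument in the style of Lindeberg, using the gambler's-ruin function as a potential. Antithetic couplings of cascades were used by Mossel and Roch~\cite{mr} to prove submodularity. The form of our constant was suggested by the mean-field bound for supercritical percolation~\cite{dct}.

\section{The Com-IC Model under Competition}\label{sec:model}

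\subsubsection*{Review of the Model}
Let $G=(V,E,p)$ be a directed graph with $n$ nodes and edge probabilities $p$. We abbreviate the four \emph{global adoption probabilities} (GAPs) as
\[
\bQ=(a,a',b,b')=(q_{\A|\emptyset},\,q_{\A|\B},\,q_{\B|\emptyset},\,q_{\B|\A}).
\]
Throughout, the products are \emph{mutually competing}: $a'\le a$ and $b'\le b$.

We use the possible-world form of the model~\cite[\S5.1]{lu}. A \emph{possible world} $W$ consists of the following independent choices. Each edge $e$ is live with probability $p_e$. Each node $v$ draws uniform thresholds $\alpha_\A^v,\alpha_\B^v\in[0,1]$, a uniform ordering of its in-neighbors, and a uniform ordering of the two products.

A \emph{run} from seed sets $S_\A,S_\B$ is deterministic given $W$. At step $0$ each seed adopts its product. A seed of both products adopts both, in its own order. A node that adopts a product \emph{offers} it along its live out-edges at the next step. Offers arriving in the same step are processed in the order of the in-neighbors, and two offers from the same in-neighbor in the order that it adopted them. On its first offer of $\A$, a node $v\notin S_\A$ adopts $\A$ if
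\[
\alpha_\A^v\le a \ \text{ and $v$ has not adopted $\B$,}\qquad\text{or}\qquad \alpha_\A^v\le a' .
\]
Later offers of $\A$ have no effect. The rule for $\B$ is symmetric. The reconsideration rule of Com-IC never causes an adoption under competition.

\subsubsection*{Node Types}
We say that a non-seed node has \emph{level} $2$ for a product if it adopts the product whenever offered, level $1$ if it does so exactly when that product is the first one offered, and level $0$ if it never adopts it. Its \emph{type} is $xy$, where $x$ is the level for $\A$ and $y$ the level for $\B$. The type depends only on the node's thresholds, and type $xy$ has probability $w_{xy}$:
\begin{gather*}
w_{00}=(1-a)(1-b),\qquad w_{11}=(a-a')(b-b'),\qquad w_{22}=a'b',\\
w_{20}=a(1-b),\qquad w_{02}=b(1-a),\qquad w_{21}=a'(b-b'),\qquad w_{12}=b'(a-a').
\end{gather*}
No other type occurs. Thus $\Pr[x\ge1]=a$ and $\Pr[y\ge1]=b$. We define
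\[
\ta=\Pr[x=2]=a-b(a-a'),\qquad \tb=\Pr[y=2]=b-a(b-b').
\]
These are the \emph{second-offer probabilities}: $\ta$ is the probability of adopting $\A$ after having been offered $\B$.

Seeds need separate treatment. A seed of $\A$ alone has $\B$-level $2$ if $\alpha_\B^v\le b'$, and $\B$-level $0$ otherwise. Seeds of $\B$ alone are symmetric.

\section{Problem Statement and the Threshold}\label{sec:problem}

Fix $S_\B$. Let $\Phi_W(S)$ be the set of nodes that adopt $\A$ in $W$ when $S_\A=S$, and let $\sigma(S)=\E|\Phi_W(S)|$. We study the competitive version of the problem posed in~\cite{lu}. The GAPs are fixed rational constants.

\begin{problem}[\SIM]
Given $G$, $S_\B$ and $k$, find a set $S\subseteq V$ of size $k$ that maximizes $\sigma(S)$. The maximum is denoted by $\OPT$.
\end{problem}

Chen and Zhang~\cite[Theorem 1]{cz} proved that $\sigma$ is submodular on all instances if and only if $a=1$, $a'=a$ or $b'=b$. We call such GAPs \emph{degenerate}. For them the greedy ratio is $1-1/e-\epsilon$.

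\begin{definition}[Dominance]\label{def:dom}
For $\rho\in[0,1]$, the GAPs are \emph{$\rho$-dominant} if
\[
w_{02}\le\rho\,w_{20}\qquad\text{and}\qquad w_{02}+w_{12}\le\rho\,(w_{20}+w_{21}).
\]
\end{definition}

We have $w_{20}-w_{02}=a-b$ and $(w_{20}+w_{21})-(w_{02}+w_{12})=\ta-\tb$. Hence $1$-dominance means $a\ge b$ and $\ta\ge\tb$. If both inequalities are strict, then the GAPs are $\rho(\bQ)$-dominant for
\[
\rho(\bQ)=\max\left\{\frac{b-ab}{a-ab},\ \frac{\tb-a'b'}{\ta-a'b'}\right\}<1 .
\]

\begin{theorem}[Threshold]\label{thm:main}
Let $\bQ$ be mutually competing and not degenerate.
\begin{enumerate}
\item[(i)] If $a>b$ and $\ta>\tb$, then \SIM{} has a randomized polynomial-time approximation with ratio $(1-\rho(\bQ))(1-1/e-\epsilon)$, for every $\epsilon>0$.
\item[(ii)] If $a<b$ or $\ta<\tb$, then there is $\delta=\delta(\bQ)>0$ such that approximating \SIM{} with ratio $n^{-\delta}$ is NP-hard. This holds even on acyclic graphs with all edge probabilities equal to $1$.
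\end{enumerate}
\end{theorem}

Both comparisons matter. For $\bQ=(0.9,\,0.1,\,0.8,\,0.5)$, product $\A$ is the more popular one, but $\ta=0.26<0.53=\tb$ and the problem is hard. We prove (ii) now, and (i) in \S\ref{sec:prop} and \S\ref{sec:alg}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Non-degeneracy gives $0<a<1$, $b>0$, $\ta<a$ and $\tb<b$. Put $c=w_{02}>0$, and note that $\tb\ge c$. We distinguish
\[
\text{Case 1: } a<b,\qquad\qquad \text{Case 2: } a\ge b \text{ and } \ta<\tb .
\]
We reduce from \textsc{Vertex Cover}. Let the instance be a graph $(U,F)$ with a budget $1\le k\le|U|$. Put $h=|U|+|F|$, which we may assume is large, and $\eta=h^{-2}$. Implicit constants depend only on $\bQ$.

The idea is that $\B$ escapes through any uncovered edge, and then gets repeated chances to overtake $\A$ and stop it.

\spara{Bundles}
For constants $0\le\lambda<\lambda'\le1$, a \emph{$(\lambda,\lambda')$-bundle} consists of $m$ disjoint directed paths with $\ell$ nodes each. Here $\ell$ is the least positive integer with $(\lambda/\lambda')^\ell\le c\eta^2/2$, and $m=\lceil 1/(c\eta(\lambda')^{\ell})\rceil$. The first and last nodes of the paths are the \emph{entries} and \emph{exits}. A bundle has $h^{O(1)}$ nodes, and
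\begin{equation}\label{eq:bundle}
m\lambda^\ell\le\eta,\qquad \big(1-c(\lambda')^{\ell}\big)^m\le e^{-1/\eta}\le\eta .
\end{equation}
So a property of types with probability at most $\lambda$ holds along no entire path, except with probability $\eta$. A property with probability at least $\lambda'$ holds along some entire path, except with probability $\eta$.

We use three components and a number of stages $J$:
\begin{center}
\begin{tabular}{l|cccc}
 & checker & trigger & barrier & $J$\\ \hline
Case 1 & $(\tb,b)$-bundle & $(a,b)$-bundle & $(\ta,a)$-bundle & $1$\\
Case 2 & $(\tb,b)$-bundle & one node & $(\ta,\tb)$-bundle & $\lceil c^{-1}\ln(1/\eta)\rceil$
\end{tabular}
\end{center}
A single node is regarded as one path. Let $\ell_C,\ell_T,\ell_K$ be the numbers of nodes per path in a checker, a trigger and a barrier.

A trigger \emph{fires} if none of its paths has $x\ge1$ throughout, and some path has an entry of type $02$ and $y\ge1$ throughout. Such a trigger, if it contains no seed, never transmits $\A$. It does transmit $\B$, because $\A$ cannot enter that path. Among $J$ triggers, at least one fires except with probability $2\eta$. In Case 1 this follows from~\eqref{eq:bundle}, and in Case 2 from $(1-c)^J\le\eta$.

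\spara{Construction}
To \emph{link} one node set to another is to add all edges from the first to the second. A \emph{layer} is a set of $\omega$ nodes, with $\omega$ fixed below. Define
\[
t_0=\ell_C+2,\qquad d_i=t_{i-1}+\ell_T+1,\qquad t_i=t_{i-1}+d_i+\ell_K+1\qquad(1\le i\le J).
\]
Since $2^J=h^{O(1)}$, all these numbers are $h^{O(1)}$. The network consists of the nodes $U$, which have no in-edges, and $M$ disjoint copies of the following \emph{module}.
\begin{enumerate}
\item The module has its own $\B$-seed, linked to a layer. For each $e\in F$, that layer is linked to the entries of a checker $C_e$. Both endpoints of $e$ are linked to \emph{all} nodes of $C_e$.
\item The set $U$ and the exits of all checkers are linked to a layer $L_0$.
\item For $i=1,\dots,J$ there are a trigger $T_i$, a barrier $K_i$ and a layer $L_i$. The layer $L_{i-1}$ is linked to the entries of $T_i$, and the exits of $T_i$ to \emph{all} nodes of $K_i$. In addition, a chain of $d_i$ consecutively linked layers leads from $L_{i-1}$ to the entries of $K_i$. The exits of $K_i$ are linked to $L_i$.
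\item The layer $L_J$ is linked to $P$ \emph{payoff} nodes.
\end{enumerate}
Let $\Lambda$ be the number of layers in a module, and set $\omega=\lceil\ln(2\Lambda/\eta)/\min\{a,\tb\}\rceil$. Except with probability $\eta$, each layer of a module contains a node with $x\ge1$ and a node with $y=2$. We then call the layers \emph{sound}.

Let $g$ be the number of non-payoff nodes in a module. Set $M=k/\eta$ and $P=(g+|U|)/\eta$. The network is acyclic, is built in polynomial time, and has $n\le h^{C}$ nodes for a constant $C$.

\begin{claim}\label{clm:yes}
If $S\subseteq U$ is a vertex cover of size $k$, then $\sigma(S)\ge aMP/2$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{clm:yes}]
Fix a module. Every checker node is offered $\A$ at step $1$, and is offered $\B$ no earlier than step $2$. It therefore adopts $\B$ only if $y=2$. Except with probability $|F|\eta$, no checker transmits $\B$, and then no node from $L_0$ onward is offered $\B$.

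In Case 2 we have $a\ge b\ge\tb$. So in both cases, except with probability $(J+1)\eta$, the layers are sound and each barrier has a path with $x\ge1$ throughout. Then $\A$ travels from $S$ through $L_0$, the chains and the barriers to $L_J$. The total failure probability is at most $(|F|+J+1)\eta\le1/2$. Each payoff node independently has $x\ge1$ with probability $a$.
\end{proof}

\begin{claim}\label{clm:no}
If $S$ is any set of at most $k$ nodes and $S\cap U$ is not a vertex cover, then $\sigma(S)\le(2J+6)\eta MP$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{clm:no}]
Let $e$ be uncovered, and consider a module disjoint from $S$. Except with probability $(2J+4)\eta$, all of the following hold:
\begin{itemize}
\item the layers are sound, and $C_e$ has a path with $y\ge1$ throughout;
\item some trigger fires;
\item no barrier has a path with $x=2$ throughout;
\item in Case 2, every barrier has a path with $y=2$ throughout.
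\end{itemize}
No node of $C_e$ is offered $\A$, so some node of $L_0$ adopts $\B$ by step $t_0$. It follows that for each $i\le J$, some node of $L_{i-1}$ adopts $\B$ by step $t_{i-1}$. In Case 1 there is nothing more to show. In Case 2, $\B$ crosses each chain and barrier through nodes with $y=2$, whatever $\A$ does.

Choose $i$ such that $T_i$ fires. Every node of $K_i$ is offered $\B$ by step $t_{i-1}+\ell_T+1=d_i$. Product $\A$ can reach $K_i$ only through the chain of $d_i$ layers, hence only at its entries and only after step $d_i$. A node of $K_i$ therefore adopts $\A$ only if $x=2$. So no exit of $K_i$ adopts $\A$, and neither does any payoff node.

At most $k$ modules meet $S$. Hence
\[
\sigma(S)\le(|U|+Mg)+kP+(2J+4)\eta MP\le(2J+6)\eta MP.\qedhere
\]
\end{proof}

The two bounds differ by the factor $ah^2/(4J+12)$, which exceeds $h\ge n^{1/C}$ for large $h$. So whenever a cover of size $k$ exists, every $n^{-1/C}$-approximate seed set contains a cover. This proves (ii).
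\end{proof}

\section{Properties of Com-IC under Competition}\label{sec:prop}

In this section and the next, each node may have its own mutually competing GAPs. An instance is \emph{$\rho$-dominant} if the GAPs of every node are. The graph may have cycles, and $\A$-seeds may also be $\B$-seeds.

\subsection{Timestamps and Monotonicity}

To compare different runs, we encode tie-breaking by real-valued times. A seed $v$ adopts a product at time $0$ if that product is first in $v$'s product order, and at time $1/2$ otherwise. Suppose that $u$ is the $i$-th of the $d$ in-neighbors of $v$, and that $(u,v)$ is live. An adoption by $u$ at time $t$ makes an offer to $v$ at time
\[
\phi_{uv}(t)=\lfloor t\rfloor+1+\frac{i-1+(t-\lfloor t\rfloor)}{d}.
\]
An adoption carries the time of the offer that caused it. The integer part of a time is its step, and the fractional part reproduces the tie-breaking rule. Each $\phi_{uv}$ is strictly increasing and satisfies $\phi_{uv}(t)>t$. Different in-neighbors of $v$ give disjoint ranges, so within one run no node receives two offers at the same time.

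Write $xy\preceq\hat x\hat y$ if $x\le\hat x$ and $y\ge\hat y$. The next lemma extends the monotonicity in the seed set proved in~\cite[Theorem 3]{lu}. Its proof is in the appendix.

\begin{lemma}\label{lem:mono}
In a possible world, add $\A$-seeds, or raise the type of a non-seed node in the order $\preceq$. Then every node adopts $\A$ no later and $\B$ no earlier than before, where non-adoption counts as time $\infty$.
\end{lemma}

\subsection{The Coverage Inequality}

Define $\psi(0)=0$ and $\psi(N)=1+\rho+\dots+\rho^{N-1}$ for $N\ge1$. Note that
\begin{equation}\label{eq:psi}
\psi(i+N)=\psi(i)+\rho^{i}\psi(N).
\end{equation}

\begin{theorem}[Coverage inequality]\label{thm:cover}
Consider a $\rho$-dominant instance, where $0\le\rho\le1$. Let $S$ be the disjoint union of $S_1,\dots,S_r$, and let $z\in V$. Let $N(W)$ be the number of indices $j$ with $z\in\Phi_W(S_j)$. Then
\[
\Pr[z\in\Phi_W(S)]\ \le\ \E\,\psi(N(W)).
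\]
\end{theorem}

The proof has three steps. First we reduce the randomness at each node to one biased sign. Next we give the parts $S_j$ different signs, so that whenever $S$ reaches $z$, some part does too. Finally we return the parts to common signs, one node at a time, without decreasing $\E\psi$. We may assume $\rho>0$, since the case $\rho=0$ follows by taking a limit.

\spara{Step 1: Menus and signs}
A \emph{menu} is a pair $(\xi^+,\xi^-)$ of threshold vectors in $[0,1]^2$. A \emph{sign} is a random variable that equals $+$ with probability $1/(1+\rho)$ and $-$ with probability $\rho/(1+\rho)$.

\begin{lemma}\label{lem:menu}
For $\rho$-dominant GAPs there is a random menu such that, for an independent sign $s$, the vector $\xi^s$ is uniform on $[0,1]^2$. Moreover:
\begin{enumerate}
\item[(M1)] the type of $\xi^-$ is $\preceq$ the type of $\xi^+$;
\item[(M2)] if $xy$ and $x^*y^*$ are the types of the two vectors, in either order, then $y^*\ge1$ implies $x\ge1$, and $y=2$ implies $x^*=2$.
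\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_1,D_2\subseteq[0,1]^2$ be the regions of types $02$ and $12$. By Definition~\ref{def:dom} there is a region $D_1'$ of area $w_{02}/\rho$ within type $20$. There is also a region $D_2'$ of area $w_{12}/\rho$, disjoint from $D_1'$, within types $20$ and $21$.

For $i=1,2$, with probability equal to the area of $D_i\cup D_i'$, draw $\xi^+$ uniformly from $D_i'$ and $\xi^-$ uniformly from $D_i$. With the remaining probability, let $\xi^+=\xi^-$ be uniform outside the four regions. The areas of $D_i'$ and $D_i$ are in ratio $1:\rho$, so $\xi^s$ is uniform.

The types of $(\xi^+,\xi^-)$ are $(20,02)$, $(20,12)$ or $(21,12)$, or else they are equal and lie in $\{00,11,22,20,21\}$. Each of these pairs satisfies (M1) and (M2).
\end{proof}

We generate the thresholds of every node in this way. From now on we condition on the menus, the live edges and all orderings. Only the vector $s=(s_v)_{v\in V}$ of independent signs remains random.

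\spara{Step 2: A coupling of $r+1$ runs}
Run $0$ has $\A$-seeds $S$, and run $j\ge1$ has $\A$-seeds $S_j$. All runs have $\B$-seeds $S_\B$. The \emph{home} product is $\B$ in run $0$ and $\A$ in runs $1,\dots,r$. In each run the other product is \emph{foreign}.

We simulate all runs together in order of time. A node is \emph{opened} at the first time that it is seeded or receives an offer in any run. Nodes with equal opening times are opened in a fixed order, and nodes never reached are opened at the end. On opening, a node $v$ is assigned a \emph{leader}:
\begin{itemize}
\item if $v\in S_\B$, the leader is $0$;
\item if $v\in S_j\setminus S_\B$, the leader is $j$;
\item otherwise the leader is the smallest $j$ such that, in run $j$, node $v$ is offered the home product at its opening time. If there is no such $j$, the leader is $0$.
\end{itemize}
Only then do we read $s_v$. If the leader is $0$, all runs use the sign $s_v$ at $v$. If the leader is $j\ge1$, then runs $0$ and $j$ use $s_v$, and \emph{all other runs use the opposite sign}. Let $s^j$ be the resulting sign vector of run $j$. In particular, $s^0=s$.

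\begin{lemma}\label{lem:shadow}
If a node $v$ adopts the foreign product at time $t$ in some run $i$, then in some other run it adopts the home product by time $t$.
\end{lemma}
\begin{proof}
We use induction on $\lfloor t\rfloor$. At step $0$, either $i=0$ and $v\in S_j$ for some $j$, or $i\ge1$ and $v\in S_\B$. The same adoption then occurs at the same time in run $j$ or run $0$, respectively.

Let $t\ge1$. By induction and the monotonicity of the maps $\phi_{uv}$, every foreign offer to $v$ at a time $t'\le t$ is matched by a home offer to $v$, in another run, by time $t'$. In particular there is a run $q\ne i$ in which $v$ receives a home offer by time $t$. We consider four cases.

\emph{Case 1: $v\in S_\B$.} Since $v$ adopts $\B$ at step $0$, we have $i=0$ and $\alpha_\A^v\le a'$. All runs give $v$ the same thresholds, so $v$ accepts $\A$ in run $q$.

\emph{Case 2: $v\in S_j\setminus S_\B$.} In run $j$, node $v$ adopts $\A$ at step $0$. This suffices unless $i=j$. If $i=j$, then $\alpha_\B^v\le b'$ in runs $0$ and $j$. So if $q=0$, node $v$ accepts $\B$ in run $q$. If $q\ge1$, then $v$ is not a seed in run $q$ and uses the other vector of its menu. A vector with $\alpha_\B^v\le b'$ has $y=2$, so the other has $x^*=2$ by (M2). Hence $v$ accepts $\A$ in run $q$.

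In the remaining cases $v$ is not a seed in any run. Let $t^*\le t$ be its opening time. A foreign offer at time $t^*$ is matched by a home offer that is no later, and no offer precedes $t^*$. So in the leader's run, $v$ receives a home offer at time $t^*$, and this is its first offer in that run.

\emph{Case 3: the leader is $0$.} Then $v$ has the same type $xy$ in all runs. If $i\ge1$, then $v$ adopted $\B$ in run $i$, so $y\ge1$. Hence $v$ adopts $\B$ in run $0$ at time $t^*$. If $i=0$, then $v$ adopted $\A$ after an offer of $\B$, so $x=2$. Hence $v$ accepts $\A$ in run $q$.

\emph{Case 4: the leader is $j\ge1$.} Let $xy$ be the type of $v$ in runs $0$ and $j$, and $x^*y^*$ its type in the others. Suppose $i\ne j$. Either $i=0$ and $x\ge1$, or $i\ge1$ and $y^*\ge1$, which again gives $x\ge1$ by (M2). Hence $v$ adopts $\A$ in run $j$ at time $t^*$. Now suppose $i=j$. Then $v$ adopted $\B$ after an offer of $\A$, so $y=2$, and $x^*=2$ by (M2). Hence $v$ accepts the home product in run $q$, whether $q=0$ or $q\ge1$.
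\end{proof}

\spara{Step 3: Back to a common world}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
For any sign vector $s'$, let $I_j(s')\in\{0,1\}$ indicate that $z$ adopts $\A$ under the signs $s'$ and the seeds of run $j$. Lemma~\ref{lem:shadow}, with $v=z$ and $i=0$, gives
\begin{equation}\label{eq:shadow}
I_0(s)=1\quad\Longrightarrow\quad\sum_{j=1}^r I_j(s^j)\ge1 .
\end{equation}
For $0\le m\le n$, let $s^{j,m}$ agree with $s^j$ on the first $m$ opened nodes and with $s$ on the others. Put
\[
Z_m=\psi\Big(\sum_{j=1}^r I_j(s^{j,m})\Big).
\]
Then $Z_0=\psi(N)$, and $Z_n\ge I_0(s)$ by~\eqref{eq:shadow}. It remains to show that $\E Z_m\ge\E Z_{m+1}$.

Condition on the first $m$ opened nodes and their signs. These determine the next node $v$ to be opened and its leader $j$. The unread signs are still independent, with their original distribution. Condition also on all of them except $s_v$. If $j=0$, then $Z_{m+1}=Z_m$, so assume $j\ge1$.

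In each run the two hybrids now have the same fixed signs away from $v$. Let $e_+$ and $e_-$ be the values of $I_j$ when run $j$ has sign $+$ or $-$ at $v$. Let $N_+$ and $N_-$ be the values of $\sum_{i\notin\{0,j\}}I_i$ when all those runs have sign $+$ or $-$ at $v$. By the choice of leaders, $v$ is not a seed of either product in those runs. So (M1) and Lemma~\ref{lem:mono} give $N_+\ge N_-$.

The conditional expectations of $Z_m$ and $Z_{m+1}$ are, respectively,
\[
\frac{\psi(e_++N_+)+\rho\,\psi(e_-+N_-)}{1+\rho}
\qquad\text{and}\qquad
\frac{\psi(e_++N_-)+\rho\,\psi(e_-+N_+)}{1+\rho}.
\]
By~\eqref{eq:psi}, the first minus the second equals
\[
\frac{\big(\rho^{\,e_+}-\rho^{\,1+e_-}\big)\big(\psi(N_+)-\psi(N_-)\big)}{1+\rho}.
\]
This is nonnegative, because $e_+\le1\le1+e_-$ and $\rho\le1$. Averaging over everything that we conditioned on proves the theorem.
\end{proof}

The last step is where a bound independent of $r$ comes from. At each node only the leader is set against the other parts, and it contributes at most $1$ to the count. The bias of the sign pays for exactly this one unit.

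\subsection{Consequences and Tightness}

Following~\cite{lu}, the \emph{RR-set} of $z$ in $W$ is $R_W(z)=\{u: z\in\Phi_W(\{u\})\}$. Define the coverage function
\[
\mu(S)=\sum_{z\in V}\Pr[S\cap R_W(z)\ne\emptyset]=\E\Big|\bigcup_{u\in S}\Phi_W(\{u\})\Big| .
\]
It is monotone and submodular, and it ignores all cooperation between seeds.

\begin{corollary}\label{cor:mu}
In a $\rho$-dominant instance, $\mu(S)\le\sigma(S)\le\psi(|S|)\,\mu(S)$ for every $S$. In particular,
\[
(1-\rho)\,\sigma(S)\le\mu(S)\le\sigma(S).
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:mono} gives $\mu\le\sigma$. For the other bound, apply Theorem~\ref{thm:cover} with singleton parts, use $\psi(N)\le\psi(|S|)\mathbf{1}[N\ge1]$, and sum over $z$. Finally, $(1-\rho)\psi(|S|)\le1$.
\end{proof}

\begin{corollary}\label{cor:subadd}
For fixed mutually competing GAPs, $\sigma$ is subadditive on all instances if and only if the GAPs are degenerate, or $a\ge b$ and $\ta\ge\tb$.
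\end{corollary}
\begin{proof}
Degenerate GAPs give a nonnegative submodular function, which is subadditive. If $a\ge b$ and $\ta\ge\tb$, apply Theorem~\ref{thm:cover} with $\rho=1$, so that $\psi(N)=N$. This gives subadditivity for disjoint sets, and monotonicity extends it to all sets.

For the remaining GAPs, apply the construction of \S\ref{sec:problem} to a matching with $k$ edges, $k$ large. Let $S$ be a cover of size $k$. No singleton is a cover, so Claims~\ref{clm:yes} and~\ref{clm:no} give $\sigma(S)>h\max_{u\in S}\sigma(\{u\})\ge\sum_{u\in S}\sigma(\{u\})$.
\end{proof}

The constant in Corollary~\ref{cor:mu} cannot be improved in the generality in which it is stated. The proof is in the appendix.

\begin{proposition}\label{prop:tight}
For all $\rho\in(0,1]$ and $\gamma>0$, there are a $\rho$-dominant instance with user-specific GAPs and a nonempty set $S$ such that $\mu(S)\le(1-\rho+\gamma)\,\sigma(S)$.
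\end{proposition}

\section{Approximation Algorithms}\label{sec:alg}

Let $0<\epsilon<1/2$ and $\theta=\lceil 6\epsilon^{-2}n^2\ln n\rceil$. We analyze two standard algorithms. Neither needs to know $\rho$.

\spara{Greedy}
Start from $T=\emptyset$. In each of $k$ rounds, add the node $u\notin T$ with the largest estimate of $\sigma(T\cup\{u\})$, where each estimate averages $\theta$ fresh simulations~\cite{kempe}.

\spara{RR-Greedy}
Sample $\theta$ independent sets $R_W(z)$, with $W$ random and $z$ uniform. Choose $k$ nodes by the greedy rule for maximum coverage~\cite{borgs,lu}. One RR-set can be computed by $n$ runs in the same world, so the running time is polynomial.

\begin{theorem}\label{thm:alg}
On a $\rho$-dominant instance, each of the two algorithms returns, with probability at least $1-2/n$, a set $T$ with
\[
\sigma(T)\ \ge\ \frac{1-1/e-\epsilon}{1+\rho+\dots+\rho^{k-1}}\cdot\OPT\ \ge\ (1-\rho)(1-1/e-\epsilon)\cdot\OPT .
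\]
\end{theorem}
\begin{proof}
Let $S^*$ maximize $\mu$ among sets of size $k$, and put $\mu^*=\mu(S^*)$. Then $\mu^*\ge k$, and $\mu^*\ge\OPT/\psi(k)$ by Corollary~\ref{cor:mu}. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\sigma(T)\ge(1-1/e)\mu^*-\epsilon k .
\end{equation}

\emph{RR-Greedy.} Let $\hat\mu(S)$ be $n$ times the fraction of sampled sets that meet $S$. By Hoeffding's inequality, $|\hat\mu(S)-\mu(S)|\le\epsilon k/2$ for all $S$ of size $k$, except with probability $2n^{k-3k^2}\le2/n$. The greedy rule gives $\hat\mu(T)\ge(1-1/e)\hat\mu(S^*)$~\cite{nwf}. Since $\sigma(T)\ge\mu(T)$, inequality~\eqref{eq:goal} follows.

\emph{Greedy.} By Lemma~\ref{lem:mono}, $\Phi_W(T\cup\{u\})\supseteq\Phi_W(T)\cup\Phi_W(\{u\})$ for all $T$ and $u$. Summing over $u\in S^*$ and taking expectations gives
\[
\sum_{u\in S^*}\big(\sigma(T\cup\{u\})-\sigma(T)\big)\ge\mu^*-\sigma(T).
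\]
There are at most $n^2$ estimates. By Hoeffding's inequality, all are accurate to within $\epsilon/2$, except with probability $2/n$. Each round then increases $\sigma(T)$ by at least $(\mu^*-\sigma(T))/k-\epsilon$. After $k$ rounds, $\mu^*-\sigma(T)\le(1-1/k)^k\mu^*+\epsilon k$, which gives~\eqref{eq:goal}.
\end{proof}

Taking $\rho=\rho(\bQ)$ proves Theorem~\ref{thm:main}(i).

\spara{Product-specific edges}
Lu et al.~\cite{lu} also proposed letting edge probabilities depend on the product. Suppose that each edge $e$ is live for $\A$ with probability $p_e^\A$ and, independently, live for $\B$ with probability $p_e^\B$.

\begin{corollary}
Theorem~\ref{thm:alg} holds in this model if all nodes are $\rho$-dominant and $p_e^\B(1-p_e^\A)\le\rho\,p_e^\A(1-p_e^\B)$ for every edge $e$.
\end{corollary}
\begin{proof}
Replace each edge $e$ by two edges of probability $1$ through a new node with GAPs $(p_e^\A,p_e^\A,p_e^\B,p_e^\B)$. This node is $\rho$-dominant, and it transmits the two products independently with the required probabilities. All step numbers at original nodes are doubled, and the order of offers is preserved. Lemma~\ref{lem:mono} and Theorem~\ref{thm:cover} hold for each target node separately. So the proofs of Corollary~\ref{cor:mu} and Theorem~\ref{thm:alg} apply with seeds and targets restricted to the original nodes.
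\end{proof}

\section{Conclusions \& Future Work}

Under competition in Com-IC, approximability is governed by a comparison of first-offer and second-offer probabilities. For the stronger product, cooperation between seeds is worth at most a constant factor, and standard algorithms keep a worst-case guarantee. For a product that is weaker in either respect, and non-degenerate GAPs, cooperation makes the problem inapproximable within a polynomial factor.

We have not settled the threshold surface, where $a\ge b$ and $\ta\ge\tb$ with at least one equality. This surface includes identical products. There the spread is subadditive. Since $\mu^*\ge\max\{\OPT/k,\,k\}$ and $\OPT\le n$, inequality~\eqref{eq:goal} gives both algorithms the ratio $\Omega(1/\sqrt n)$. Proposition~\ref{prop:tight} shows that $1$-dominance alone does not keep $\mu$ within a constant factor of $\sigma$. It is also open whether another algorithm can avoid the factor $1-\rho$, whether near-linear time is possible, and what happens with several rivals.

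\begin{thebibliography}{99}
\bibitem{bharathi} S. Bharathi, D. Kempe, and M. Salek. Competitive influence maximization in social networks. In \emph{WINE}, 2007.
\bibitem{borgs} C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.
\bibitem{borodin} A. Borodin, Y. Filmus, and J. Oren. Threshold models for competitive influence in social networks. In \emph{WINE}, 2010.
\bibitem{carnes} T. Carnes, C. Nagarajan, S. M. Wild, and A. van Zuylen. Maximizing influence in a competitive social network: A follower's perspective. In \emph{ICEC}, 2007.
\bibitem{cz} W. Chen and H. Zhang. Complete submodularity characterization in the comparative independent cascade model. arXiv:1702.05218, 2017.
\bibitem{dct} H. Duminil-Copin and V. Tassion. A new proof of the sharpness of the phase transition for Bernoulli percolation on $\mathbb{Z}^d$. \emph{L'Enseignement Math\'ematique}, 62, 2016.
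\bibitem{kempe} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.
\bibitem{li} Q. Li, W. Chen, X. Sun, and J. Zhang. Influence maximization with $\varepsilon$-almost submodular threshold functions. In \emph{NIPS}, 2017.
\bibitem{linlui} Y. Lin and J. C. S. Lui. Analyzing competitive influence maximization problems with partial information: An approximation algorithmic framework. \emph{Performance Evaluation}, 2015.
\bibitem{lu} W. Lu, W. Chen, and L. V. S. Lakshmanan. From competition to complementarity: Comparative influence diffusion and maximization. \emph{PVLDB}, 9(2):60--71, 2015. Full version: arXiv:1507.00317.
\bibitem{ms} E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. \emph{Journal of the Franklin Institute}, 262, 1956.
\bibitem{mr} E. Mossel and S. Roch. On the submodularity of influence in social networks. In \emph{STOC}, 2007.
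\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14:265--294, 1978.
\bibitem{st} G. Schoenebeck and B. Tao. Beyond worst-case (in)approximability of nonsubmodular influence maximization. arXiv:1710.02827, 2017.
\bibitem{tang} Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. In \emph{SIGMOD}, 2014.
\bibitem{twdong} G. Tong, R. Wang, and Z. Dong. On multi-cascade influence maximization: Model, hardness and algorithmic framework. arXiv:1912.00272, 2019.
\bibitem{twd} G. Tong, W. Wu, and D.-Z. Du. On misinformation containment in online social networks. arXiv:1809.06486, 2018.
\end{thebibliography}

\appendix
\section{Proofs for Results in Section~\ref{sec:prop}}

\noindent\textbf{Lemma~\ref{lem:mono}} (re-stated).
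\emph{Adding $\A$-seeds, or raising the type of a non-seed node, makes every node adopt $\A$ no later and $\B$ no earlier.}

\begin{proof}
Call the runs before and after the change \emph{old} and \emph{new}. A \emph{violation at time $t$} is an adoption of $\A$ at time $t$ in the old run that has not occurred by time $t$ in the new run, or an adoption of $\B$ at time $t$ in the new run that has not occurred by time $t$ in the old run. Suppose there is a violation, and take one with the smallest $t$, at a node $v$.

Offers received by time $t$ come from adoptions before time $t$. So, up to time $t$, each offer of $\A$ to $v$ in the old run is made no later in the new run, and each offer of $\B$ to $v$ in the new run is made no later in the old run.

Suppose the violation concerns $\A$. Then $v$ is an $\A$-seed in neither run, and its $\A$-level in the new run is at least its old level, which is positive. In the new run $v$ is offered $\A$ by time $t$ and declines. So its level is $1$ in both runs, and in the new run it was offered $\B$ before time $t$. It was then offered $\B$ before time $t$ in the old run too. With level $1$, it could not have adopted $\A$ at time $t$ there, a contradiction.

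Suppose the violation concerns $\B$. Then $v\notin S_\B$, and its $\B$-level in the old run is at least its new level. This also holds if $v$ is a newly added $\A$-seed, since a positive new level then means $\alpha_\B^v\le b'$, which gives old level $2$. The previous argument now applies with the products and the runs exchanged.
\end{proof}

\noindent\textbf{Proposition~\ref{prop:tight}} (re-stated).
\emph{For all $\rho\in(0,1]$ and $\gamma>0$, some $\rho$-dominant instance with user-specific GAPs has a nonempty set $S$ with $\mu(S)\le(1-\rho+\gamma)\,\sigma(S)$.}

\begin{proof}
All edges have probability $1$. We use \emph{relays} with GAPs $(1,1,1,1)$, \emph{hubs} with GAPs $(1,0,1,0)$, and \emph{filters} with GAPs $(\beta,\beta,\rho\beta,\rho\beta)$ for a small $\beta>0$. All three are $\rho$-dominant.

We build gadgets $H_0,H_1,\dots$, each with a set of \emph{leaves} and one \emph{output}. As long as only leaves are $\A$-seeds, the output of $H_d$ will adopt exactly one product, by a fixed step $\tau_d$.

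The gadget $H_0$ is a hub, which is both leaf and output, together with a relay that is a $\B$-seed and points to it. To build $H_{d+1}$, take two copies of $H_d$ and join both outputs to a new relay. Connect this relay to a new output hub by $J+1$ internally disjoint paths, of which the $j$-th has $j(\tau_d+1)$ inner nodes. The first inner node of each of the first $J$ paths is a filter, and all other inner nodes are relays. Any offer along path $j$ reaches the output before any offer along path $j+1$, and the last path transmits everything. So a suitable $\tau_{d+1}$ exists.

Let $S$ be the set of all leaves. With seeds $S$, the output adopts $\A$ with certainty. Let $f_d$ be the probability that some single leaf makes the output of $H_d$ adopt $\A$.

For a single leaf to do so in $H_{d+1}$, it must do so in its own copy of $H_d$. The other copy outputs $\B$. Hence it is also necessary that the first filter whose type is not $00$, if there is one, does not have type $02$. Let $\kappa$ be the probability of this event. It does not depend on the leaf, and it is independent of both copies. Therefore
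\[
f_{d+1}\le\kappa\,(2f_d-f_d^2),\qquad\text{and so}\qquad \limsup_{d\to\infty}f_d\le\max\{0,\,2-1/\kappa\}.
\]
As $J\to\infty$ and then $\beta\to0$, we have $\kappa\to1/(1+\rho)$, and the bound tends to $1-\rho$. Choose $\beta$, $J$ and $d$ so that $f_d\le1-\rho+\gamma/2$. Let $g$ be the number of nodes of $H_d$, and join its output to $P\ge2g/\gamma$ new relays. Then $\sigma(S)\ge P$ and $\mu(S)\le g+f_dP\le(1-\rho+\gamma)P$.
\end{proof}

\end{document}
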